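\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Reconstruction of Positively Weighted Trees from One Trajectory without Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One state trajectory can determine a symmetric linear network with unrestricted weights only if all eigenvalues are simple. Most unweighted trees fail this test. We ask what is gained if the weights are known to be nonnegative, while nothing is known about the graph. We prove that every positively weighted tree is determined by the exact trajectory from any initial state in a nonempty open set, which depends on the network. For a uniformly random labelled tree on $n$ nodes, with unit weights and consensus or adjacency dynamics, more is true. With probability tending to one, the Gramian of every trajectory has nullity at least $n/41$, and yet almost every initial state determines the network. The proof uses a solvability condition for connected graphs in terms of positive semidefinite zero forcing. Finally, we construct weighted consensus trees for which reconstruction fails on an open set of initial states. Thus the second result does not extend to all weighted trees.
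\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} networks cannot be probed at will. Often all that is available is one free response, and the interconnections have to be inferred from it.

For a general linear system, one trajectory determines the state matrix exactly when it spans the state space \cite{Stanhope}, \cite{Qiu}. Recent work describes which part of the dynamics is determined when it does not \cite{Ulusarslan}, and uses rank deficiency of the data as a means of hiding a consensus network \cite{Li}. A different line of research assumes that the graph is known and identifies its weights from inputs and outputs, for trees \cite{Nabavi} or by means of zero forcing sets \cite{ZF}.

Undirected networks $\dot x=Xx$ with an unknown graph were studied by van Waarde, Tesi and Camlibel \cite{WTC}. They showed that reconstruction is possible if and only if a constrained Lyapunov equation has a unique solution. For unrestricted weights this amounts to observability of $(x_0^\top,X)$, which requires the eigenvalues of $X$ to be simple. They also found an exception under sign constraints. A star on four nodes, started from one particular state, is unobservable but differs in its trajectory from all other consensus networks.

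In this note we ask whether that star is an accident. Trees are the natural test, because their eigenvalues typically have multiplicities proportional to the number of nodes \cite{BES}, \cite{Salez}. For such networks observability fails for every initial state, and the Lyapunov equation leaves of the order of $n^2$ parameters free. We do not know of an earlier result that determines a general tree from one trajectory in this situation.

Our answer has three parts. Firstly, every tree with positive weights, whatever its multiplicities, can be reconstructed from a nonempty open set of initial states (Theorem \ref{th:all}). The competing networks are all those with nonnegative weights, on any graph. Secondly, almost every labelled tree with unit weights, under consensus or adjacency dynamics, can be reconstructed from almost every initial state (Theorem \ref{th:random}). This rests on a sufficient condition that applies to any connected graph (Theorem \ref{th:forcing}). Thirdly, there are weighted consensus trees that cannot be reconstructed from any state in some open set (Theorem \ref{th:bad}). So ``every tree'' and ``almost every initial state'' cannot be had together.

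That nonnegativity can make an underdetermined system uniquely solvable is familiar from compressed sensing \cite{DT}. We borrow the language of stresses, and the use of torque balance to exclude them, from rigidity theory; see, e.g., \cite{CDR}.

Section \ref{s:prelim} collects notation and known facts, and Section \ref{s:problem} states the problems. Section \ref{s:given} treats a given network and Section \ref{s:random} treats random trees. The counterexample is in Section \ref{s:example}, and Section \ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

Let $V=\{1,\dots,n\}$. We write $e_v$ for the unit vectors and $\one$ for the vector of ones. For $B,C\subseteq V$, the submatrix of $X$ with rows $B$ and columns $C$ is $X[B,C]$, and $X[B]:=X[B,B]$. Restrictions of a vector $x$ and a subspace $\cR$ to the coordinates in $B$ are denoted by $x|_B$ and $\cR|_B$. A matrix is \emph{supported on} $B$ if its other rows and columns vanish. Inequalities between vectors are entrywise.

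\subsection{Preliminaries on systems theory}

Let $X$ be symmetric, with orthogonal eigenprojectors $\Pi_\lambda$. The smallest $X$-invariant subspace containing $x$ is
\[
\cR(x):=\{q(X)x \mid q \text{ a polynomial}\}=\operatorname{span}\{\Pi_\lambda x\}_\lambda .
\]
For $T>0$, the subspace $\cR(x_0)$ is the span of the trajectory $x(t)=e^{Xt}x_0$, $t\in[0,T]$. It is also the image of the Gramian $P:=\int_0^Tx(t)x(t)^\top dt$. The pair $(x_0^\top,X)$ is observable if and only if $\cR(x_0)=\R^n$. An eigenvalue of multiplicity $m$ forces $\dim\ker P\ge m-1$.

\subsection{Preliminaries on graph theory}

Let $G$ be a simple undirected graph on $V$. We denote by $\cM(G)$ the set of symmetric matrices whose off-diagonal entries are positive on the edges of $G$ and zero elsewhere. The diagonal is free. The members with zero diagonal form the set $\mathcal A(G)$ of weighted adjacency matrices. Those with zero row sums form $-\mathcal L(G)$, where $\mathcal L(G)$ is the set of weighted Laplacians. For $\mathcal K\in\{\cM,\mathcal A,-\mathcal L\}$, we write $\im\mathcal K$ for the union of the sets $\mathcal K(G)$ over all graphs on $V$.

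Let $X\in\cM(G)$, and let the induced subgraph $G[B]$ be connected. By the Perron--Frobenius theorem, the largest eigenvalue $\rho_B$ of $X[B]$ is simple and has a positive unit eigenvector $\psi_B$. Moreover, all entries of $\exp X[B]$ are positive.

We recall a notion from \cite[Def.~3.1]{Barioli}. Color the nodes of $Z\subseteq V$ black and the others white. If $B$ is a component of the white subgraph and some black node has exactly one neighbor $w$ in $B$, then $w$ may be colored black. If all nodes can be colored black in this way, $Z$ is a \emph{positive semidefinite zero forcing set}. In a tree, every nonempty set has this property \cite[Ex.~3.2]{Barioli}.

\subsection{Preliminaries on random trees}\label{s:prelimrandom}

Let $G_n$ be uniformly distributed over the $n^{n-2}$ trees on $V$. Let $H$ be the family tree of a branching process with Poisson offspring of mean one. For a rooted tree $F$ with $|F|$ nodes, $\Pr(H\cong F)=e^{-|F|}/|\Aut F|$. Also $\Pr(|H|>m)=O(m^{-1/2})$.

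A \emph{pendant copy} of $F$ is a component, obtained by deleting one edge, that is isomorphic to $F$ when rooted at the end of that edge. For fixed $F$ we have, in probability \cite{Aldous},
\begin{equation}\label{fringe}
n^{-1}\#\{\text{pendant copies of $F$ in $G_n$}\}\to\Pr(H\cong F).
\end{equation}

We also use Joyal's decomposition \cite{Joyal}. Choose two nodes of $G_n$ independently and uniformly, and let $v_1,\dots,v_\ell$ be the path from the first to the second. Deleting the edges of this path leaves trees $H_1,\dots,H_\ell$, rooted at $v_1,\dots,v_\ell$. A sequence of shapes $F_1,\dots,F_\ell$ of total size $n$ arises in $n!/\prod_i|\Aut F_i|$ of the $n^n$ cases. Hence the shapes are distributed as independent copies $H_1,H_2,\dots$ of $H$, conditioned on the event $\Omega_n$ that $|H_1|+\dots+|H_\ell|=n$ for some $\ell$. Furthermore,
\[
u_n:=\Pr(\Omega_n)=e^{-n}n^n/n!\sim(2\pi n)^{-1/2},
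\]
and $u_n$ is decreasing in $n$.

\section{Problem formulation}\label{s:problem}

We consider the network
\begin{equation}\label{system}
\dot x(t)=Xx(t),\qquad x(0)=x_0,
\end{equation}
with $X\in\cM(G)$. The whole state is measured exactly on $[0,T]$. Neither $X$ nor $G$ is known. The following definition is taken from \cite{WTC}.

\begin{dfn}
Let $X\in\im\mathcal K$. The network reconstruction problem is \emph{solvable for} $(x_0,X,\mathcal K)$ if $X$ is the only $\bar X\in\im\mathcal K$ for which the trajectory of \eqref{system} satisfies $\dot x=\bar Xx$ on $[0,T]$.
\end{dfn}

Solvability for $\cM$ implies solvability for $-\mathcal L$ or $\mathcal A$ whenever $X$ belongs to that class. We therefore prove our positive results for $\cM$. Once the problem is solvable, $X$ can be computed by linear programming. Indeed, by \cite[Thm.~7]{WTC} it is the only solution $S\in\im\mathcal K$ of $SP+PS=x(T)x(T)^\top-x_0x_0^\top$.

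\begin{problem}\label{p:some}
Decide whether every positively weighted tree can be reconstructed from some initial state.
\end{problem}

\begin{problem}\label{p:most}
Decide whether every tree, or at least almost every tree, can be reconstructed from almost every initial state.
\end{problem}

Both problems will be approached through the differences $\bar X-X$.

\begin{dfn}
A \emph{stress} of a subspace $\cR\subseteq\R^n$ is a symmetric matrix $D$ such that $D\cR=\{0\}$ and $D_{ij}\ge0$ whenever $i$ and $j$ are distinct and nonadjacent in $G$.
\end{dfn}

\begin{proposition}\label{pr:stress}
Let $X\in\cM(G)$. The problem is solvable for $(x_0,X,\cM)$ if and only if zero is the only stress of $\cR(x_0)$. If $X\in-\mathcal L(G)$ and $\one\in\cR(x_0)$, the same holds with $-\mathcal L$ in place of $\cM$.
\end{proposition}

\begin{IEEEproof}
The trajectory satisfies $\dot x=\bar Xx$ if and only if $(\bar X-X)\cR(x_0)=\{0\}$; cf.\ \cite[Prop.~3]{WTC}. If in addition $\bar X\in\im\cM$, then $\bar X-X$ is a stress. Conversely, if $D$ is a stress, then $X+\varepsilon D\in\im\cM$ for small $\varepsilon>0$. If $\one\in\cR(x_0)$, this matrix has the same row sums as $X$.
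\end{IEEEproof}

\section{Main results: solvability for a given network}\label{s:given}

In Section \ref{s:forcing} we give a sufficient condition for general connected graphs. In Section \ref{s:trees} we solve Problem \ref{p:some}.

\subsection{Solvability for connected graphs}\label{s:forcing}

Observability says that $\im P$ contains all unit vectors. The next theorem shows that, under sign constraints, a few of them can be enough. For a tree, one is enough.

\begin{theorem}\label{th:forcing}
Let $G$ be connected and $X\in\cM(G)$. There is a finite union $\mathcal H$ of hyperplanes, depending only on $X$, with the following property. If $x_0\notin\mathcal H$ and
\[
Z:=\{v\in V\mid e_v\in\cR(x_0)\}
\]
is a positive semidefinite zero forcing set of $G$, then the problem is solvable for $(x_0,X,\cM)$.
\end{theorem}

We first define $\mathcal H$. For $\emptyset\ne B\subsetneq V$, let $b_B:=X[B,V\setminus B]\one$. This vector is nonnegative and nonzero. If $G[B]$ is connected, put
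\[
\alpha_B(x):=\frac{\psi_B^\top x|_B}{\psi_B^\top b_B}.
\]
Then $\mathcal H$ is the union of the hyperplanes $\alpha_B=\alpha_{B'}$ over all disjoint such sets $B,B'$.

Given an $X$-invariant subspace $\cR$, call $C\subsetneq V$ \emph{admissible} if $X[C,s]\in\cR|_C$ for all $s\notin C$. In this case $\cR|_C$ is invariant under $X[C]$, since
\[
X[C]f|_C=(Xf)|_C-\sum_{s\notin C}f_sX[C,s].
\]
Any union of components of an admissible set is admissible. The following proposition is where the signs are used.

\begin{proposition}\label{pr:split}
Let $\cR$ be $X$-invariant and contain some $x_0\notin\mathcal H$. Let $D$ be a stress of $\cR$ supported on an admissible set $C$. Then $D$ is block diagonal with respect to the components of $G[C]$, and each block is a stress of $\cR$.
\end{proposition}

\begin{IEEEproof}
Among the components with the largest value of $\rho_B$, let $B$ be the one with the largest value of $\alpha_B(x_0)$. It is unique because $x_0\notin\mathcal H$. Let $\Pi$ be the eigenprojector of $X[C]$ for $\rho_B$. For $\alpha\in\R$, the vectors
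\[
f:=\Pi\,(x_0|_C-\alpha b_C),\qquad g:=\exp(X[C])\,b_C
\]
belong to $\cR|_C$. The restriction of $b_C$ to a component $B'$ is $b_{B'}$, so $g>0$. On $B'$, the vector $f$ vanishes if $\rho_{B'}<\rho_B$, and otherwise equals $(\alpha_{B'}(x_0)-\alpha)(\psi_{B'}^\top b_{B'})\psi_{B'}$. For $\alpha$ slightly below $\alpha_B(x_0)$, we therefore have $f>0$ on $B$ and $f\le0$ on $C\setminus B$.

As $D[C]$ annihilates $f$ and $g$,
\[
0=\sum_{i\in B}\sum_{j\in C}D_{ij}(f_ig_j-f_jg_i).
\]
The terms with $j\in B$ cancel by symmetry of $D$. In each remaining term, $D_{ij}\ge0$ and the bracket is positive. Hence $D[B,C\setminus B]=0$, and both diagonal blocks are stresses. Now repeat the argument for $C\setminus B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:forcing}]
Let $D$ be a stress of $\cR:=\cR(x_0)$. We show that the following holds throughout the coloring process: the white components are admissible, and $D$ is a sum of stresses supported on them.

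For $s\in Z$ we have $De_s=0$ and $Xe_s\in\cR$. So $V\setminus Z$ is admissible and supports $D$, and the assertion holds initially by Proposition \ref{pr:split}.

Suppose that $w$ is the only neighbor of a black node $s$ in a white component $B$. Then $X[B,s]$ is a nonzero multiple of $e_w$, so $e_w\in\cR|_B$. Hence the stress on $B$ is supported on $B\setminus\{w\}$. Also $X[B]e_w\in\cR|_B$, so $B\setminus\{w\}$ is admissible. Proposition \ref{pr:split} restores the assertion.

In the end no white nodes remain, and thus $D=0$.
\end{IEEEproof}

There is a spectral condition under which $Z$ contains a given node for almost all $x_0$.

\begin{dfn}
A node $v$ is an \emph{anchor} of $X$ if $\Pi_\lambda e_v=0$ for every repeated eigenvalue $\lambda$ of $X$.
\end{dfn}

\begin{corollary}\label{co:anchor}
Let $G$ be connected and $X\in\cM(G)$. Suppose that the anchors form a positive semidefinite zero forcing set, as they do if $G$ is a tree and an anchor exists. Then the problem is solvable for $(x_0,X,\cM)$ for all $x_0$ outside finitely many hyperplanes. If the entries of $X$ are algebraic numbers, it is solvable for $x_0=\col(\pi,\pi^2,\dots,\pi^n)$.
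\end{corollary}

\begin{IEEEproof}
Add to $\mathcal H$ the hyperplanes $\ker\Pi_\lambda$ for the simple eigenvalues $\lambda$. Outside the enlarged set, $\cR(x_0)$ contains the eigenvectors of all simple eigenvalues, and hence $e_v$ for every anchor $v$. If $X$ is algebraic, all these hyperplanes have algebraic normal vectors, and the last claim follows from the transcendence of $\pi$.
\end{IEEEproof}

For the star in \cite{WTC}, the center is an anchor.

\begin{remark}
The proof of Theorem \ref{th:forcing} applies to any invariant subspace containing $x_0$, in particular to $\cR(e_r)+\cR(x_0)$. So every positively weighted tree is determined by \emph{two} trajectories: one from an arbitrary unit vector $e_r$, and one from any $x_0\notin\mathcal H$.
\end{remark}

\subsection{Solvability for arbitrary weighted trees}\label{s:trees}

A tree need not have an anchor. We now show that one trajectory suffices nevertheless, if the entries of the initial state decrease quickly away from some node.

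\begin{theorem}\label{th:all}
Let $G$ be a tree, numbered so that each node $c\ge2$ has a neighbor with a smaller number, and let $X\in\cM(G)$. There are positive functions $\delta_2,\dots,\delta_n$, depending on $X$, with the following property. If $\xi\in\R^n$ satisfies $\xi_1\neq0$ and
\[
0<|\xi_c|<\delta_c(\xi_1,\dots,\xi_{c-1}),\qquad c=2,\dots,n,
\]
then the problem is solvable for $(x_0,X,\cM)$ for all $x_0$ in a neighborhood of $\xi$.
\end{theorem}

The condition $e_v\in\cR(x_0)$ does not survive perturbations of $x_0$. We therefore need a way of splitting stresses that involves only strict inequalities.

\begin{proposition}\label{pr:torque}
Let $B$, $\{v\}$, $B'$ be disjoint, with no edge between $B$ and $B'$. Let $h,f,g\in\cR$, and put $p_i:=\col(h_i,f_i,g_i)$. Suppose that $h_v\ne0$ and
\[
\det(p_v,p_i,p_j)>0\quad\text{for all } i\in B,\ j\in B'.
\]
Then every stress of $\cR$ supported on $B\cup\{v\}\cup B'$ is a sum of two stresses, supported on $B\cup\{v\}$ and on $B'\cup\{v\}$.
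\end{proposition}

\begin{IEEEproof}
Let $D$ be such a stress. Since $\sum_jD_{ij}p_j=0$ for all $i$, we have $\sum_{i\in B}\sum_jD_{ij}\det(p_v,p_i,p_j)=0$. The terms with $j=v$ vanish and those with $j\in B$ cancel. Hence $D[B,B']=0$.

Let $D'$ be supported on $B\cup\{v\}$ and agree there with $D$, except that $D'_{vv}$ is chosen to make $(D'h)_v=0$. For each $y\in\cR$, the vector $D'y$ vanishes outside $v$. In particular $D'h=0$, and so $h_v(D'y)_v=h^\top D'y=0$. Thus $D'$ and $D-D'$ are the required stresses.
\end{IEEEproof}

Root $G$ at node 1. The smaller neighbor of $c\ge2$ is then its parent $v$. Let $V_c$ consist of $c$ and its descendants. Let $W_c$ be the union of the sets $V_d$ over the children $d>c$ of $v$, and put
\[
S_c:=\{v\}\cup V_c\cup W_c.
\]
If the edges joining $2,\dots,c-1$ to their parents are deleted, $S_c$ is the component that contains $c$. Apart from $v$ and $c$, its nodes have numbers larger than $c$. We say that a state $y$ \emph{cuts} $c$ if every stress of $\cR(y)$ supported on $S_c$ is a sum of stresses supported on $V_c$ and on $\{v\}\cup W_c$.

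\begin{proposition}\label{pr:cut}
Let $v$ be the parent of $c$. Suppose that $x_c\ne0$, that $x_i=0$ for $i>c$, and that $(\Pi_\lambda x)_v\ne0$ whenever $\Pi_\lambda e_v\ne0$. Then all states in a neighborhood of $x$ cut $c$.
\end{proposition}

\begin{IEEEproof}
We first show that
\begin{equation}\label{local}
e_v\in\cR(x)|_{S_c}.
\end{equation}
Take $\lambda$ with $\phi:=\Pi_\lambda e_v\ne0$, so that $\phi_v=\|\phi\|^2>0$. Let $\beta:=(\Pi_\lambda x)_v/\phi_v\neq0$ and $y:=\Pi_\lambda(x-\beta e_v)$. Then $y_v=0$. For a child $d\ge c$ of $v$, the eigenvalue equations on $V_d$ read
\begin{align*}
(\lambda I-X[V_d])\,y|_{V_d}&=0,\\
(\lambda I-X[V_d])\,\phi|_{V_d}&=X_{dv}\phi_ve_d .
\end{align*}
Multiplying the second by $y|_{V_d}^\top$ gives $y_d=0$. Consequently the vector $w$ that equals $y$ on $V_d$ and vanishes elsewhere satisfies $Xw=\lambda w$. It is supported on $V_d\setminus\{d\}$, where $x-\beta e_v$ vanishes. Hence
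\[
\|w\|^2=w^\top y=w^\top(x-\beta e_v)=0.
\]
It follows that $\Pi_\lambda x=\beta\,\Pi_\lambda e_v$ on $S_c$. Since $e_v=\sum_\lambda\Pi_\lambda e_v$, this proves \eqref{local}.

Let $C:=V_c\cup W_c$. The only node outside $C$ with a neighbor in $C$ is $v$. Applying $X$ to a vector of $\cR(x)$ that restricts to $e_v$ on $S_c$, we see that $C$ is admissible for $\cR(x)$. Moreover, $x|_C=x_ce_c$. Hence $\cR(x)|_C$ contains
\[
e_c,\qquad f:=\exp(X[C])\,e_c,\qquad g:=\exp(X[C])\,X[C,v].
\]
Here $g>0$, while $f$ is positive on $V_c$ and zero on $W_c$. By \eqref{local}, these vectors, extended by zero at $v$, belong to $\cR(x)|_{S_c}$. We use them in three steps.
\begin{enumerate}
\item Proposition \ref{pr:torque} applies to the sets $V_c,\{v\},W_c$ and the vectors $e_v,f,g$. The determinants are $f_ig_j>0$.
\item It also applies to the sets $\{v\},\{c\},V_c\setminus\{c\}$ and the vectors $e_c,e_v,g$. The determinants are $g_j>0$.
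\item The vectors $e_v,e_c$ are independent on $\{v,c\}$, so no nonzero stress is supported there.
\end{enumerate}
Together these show that $x$ cuts $c$. Each vector used is the restriction of $q(X)x$ for a polynomial $q$, and each step requires only finitely many strict inequalities. With the same polynomials, the steps remain valid for all states near $x$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:all}]
Put $\xi^c:=\col(\xi_1,\dots,\xi_c,0,\dots,0)$. We construct $\delta_c$ and an open neighborhood $U_c$ of $\xi^c$ inductively, such that each $y\in U_c$ cuts $2,\dots,c$ and satisfies
\begin{equation}\label{nonzero}
(\Pi_\lambda y)_v\ne0\quad\text{whenever } v\le c \text{ and } \Pi_\lambda e_v\ne0 .
\end{equation}
For $c=1$ this is possible because $(\Pi_\lambda\xi^1)_1=\xi_1\|\Pi_\lambda e_1\|^2$.

Let $c\ge2$. For all sufficiently small $\xi_c\neq0$, we have $\xi^c\in U_{c-1}$, and
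\[
(\Pi_\lambda\xi^c)_c=(\Pi_\lambda\xi^{c-1})_c+\xi_c\|\Pi_\lambda e_c\|^2
\]
is nonzero whenever $\Pi_\lambda e_c\ne0$. This defines $\delta_c$. Proposition \ref{pr:cut} applies to $\xi^c$, and \eqref{nonzero} is an open condition. So a suitable $U_c\subseteq U_{c-1}$ exists.

Now let $x_0\in U_n$. Cutting $2,\dots,n$ in turn, we write any stress of $\cR(x_0)$ as a sum of stresses supported on single nodes. These vanish, since by \eqref{nonzero} no coordinate is identically zero on $\cR(x_0)$. Proposition \ref{pr:stress} completes the proof.
\end{IEEEproof}

\begin{remark}
Common thresholds $\delta_c$ can be chosen for finitely many matrices. Hence, for each $n$, one initial state works for the consensus and adjacency dynamics of all unit-weight trees numbered as in Theorem \ref{th:all}. Every tree can be numbered in this way.
\end{remark}

\begin{remark}
Theorem \ref{th:all} fails for the triangle with unit weights and consensus dynamics. For every $x_0$ there is a vector $g\ne0$ orthogonal to $\one$ and $\cR(x_0)$. For small $\varepsilon$, the Laplacian $L+\varepsilon gg^\top$ then produces the same trajectory as $L$.
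\end{remark}

\section{Main results: solvability for almost all trees}\label{s:random}

We turn to the positive half of Problem \ref{p:most}. In this section all weights are one. We put $\sigma=1$ if $X$ is the negative Laplacian and $\sigma=0$ if $X$ is the adjacency matrix.

\begin{theorem}\label{th:random}
Let $X$ be the negative Laplacian or the adjacency matrix of $G_n$, with unit weights. With probability tending to one as $n\to\infty$, both of the following hold.
\begin{enumerate}
\item For every $x_0$, we have $\dim\ker P\ge n/41$.
\item The matrix $X$ has an anchor. Hence the problem is solvable for $(x_0,X,\cM)$ for all $x_0$ outside finitely many hyperplanes, and in particular for $x_0=\col(\pi,\dots,\pi^n)$.
\end{enumerate}
\end{theorem}

The difficulty is that an anchor must avoid all repeated eigenvalues at once, including any whose eigenvectors extend far through the tree. We first show that such an eigenvector forces a continued fraction to take a prescribed value. We then show that this is unlikely.

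Use the decomposition of Section \ref{s:prelimrandom}. Let $X_i$ be the principal submatrix of $X$ on $H_i\setminus\{v_i\}$, and let $b_i$ be the indicator vector of the children of $v_i$ in $H_i$. Define
\[
a_i(\lambda):=\lambda+\sigma(\one^\top b_i+2)-b_i^\top(\lambda I-X_i)^{-1}b_i .
\]
This is a rational function with rational coefficients, and it depends only on the shape of $H_i$. On $\hat\R:=\R\cup\{\infty\}$, with $1/0=\infty$ and $1/\infty=0$, set
\begin{equation}\label{cf}
s_0:=1/\sigma,\qquad s_i:=a_i(\lambda)-1/s_{i-1}.
\end{equation}
We leave $s_k=s_k(\lambda)$ undefined if $\lambda$ is a pole of one of $a_1,\dots,a_k$.

\begin{proposition}\label{pr:resonance}
Suppose that $v_1$ is not an anchor. Then there is a number $\lambda$, not a pole of $a_1$, for which one of the following holds:
\begin{enumerate}
\item for some $k<\ell$, $s_k(\lambda)=0$ and $\lambda$ is a pole of $a_{k+1}$;
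\item $s_\ell(\lambda)=\sigma$, and $\lambda$ is an eigenvalue of some $X_i$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $X\phi=\lambda\phi$ and write $\phi_i$ for the entry of $\phi$ at $v_i$. The restriction $\varphi$ of $\phi$ to $H_i\setminus\{v_i\}$ satisfies $(\lambda I-X_i)\varphi=\phi_ib_i$. If $\lambda$ is a pole of $a_i$, then $b_i$ is not orthogonal to $\ker(\lambda I-X_i)$, and hence $\phi_i=0$. Otherwise, eliminating $\varphi$ from the equation at $v_i$ gives
\begin{equation}\label{three}
\phi_{i-1}+\phi_{i+1}=a_i(\lambda)\phi_i ,
\end{equation}
where $\phi_0:=\sigma\phi_1$ and $\phi_{\ell+1}:=\sigma\phi_\ell$.

Take a repeated eigenvalue $\lambda$ and an eigenvector with $\phi_1\ne0$. Then $\lambda$ is not a pole of $a_1$. As long as $s_k$ is defined, \eqref{three} shows that $(\phi_k,\phi_{k+1})\neq0$ and $s_k=\phi_{k+1}/\phi_k$. If $a_{k+1}$ is the first function with a pole at $\lambda$, we are in case 1). If there is no such function, then $s_\ell=\sigma$. As $\lambda$ is repeated, it also has an eigenvector that vanishes at $v_1$. By \eqref{three} this eigenvector vanishes on the entire path, so $\lambda$ is an eigenvalue of some $X_i$.
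\end{IEEEproof}

From here on, $C$ and $c$ denote positive absolute constants whose values may change. The next proof is an elementary instance of Kesten's principle that nonamenability makes an averaging operator a strict contraction \cite{Kesten}.

\begin{proposition}\label{pr:anti}
Let $a_1,\dots,a_k$ be independent discrete random variables, each either real or undefined, and let $s_k$ be given by \eqref{cf}. Let $|h|\ge k^{-1/4}$. Suppose that each $a_i$, with at most two exceptions, has two real values that differ by $h$ and each have probability at least $\eta:=e^{-2}$. Then, for every $s\in\hat\R$,
\[
\Pr(s_k \text{ is defined and equals } s)\le Ce^{-c\sqrt k}.
\]
\end{proposition}

\begin{IEEEproof}
We work in $\ell^2(\hat\R)$ with respect to counting measure. Let $U_a$ and $J$ be the unitary operators induced by $s\mapsto s+a$ and $s\mapsto-1/s$. Put $M_i:=\sum_{a\in\R}\Pr(a_i=a)U_a$. This is a contraction that commutes with $U_h$. The probability in question is at most $\|M_kJ\cdots M_1J\|$. For a nonexceptional index $i$, the identity
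\[
\Big\|\sum_a p_af_a\Big\|^2=\sum_{a,a'}p_ap_{a'}\big(\|f_a\|^2-\tfrac12\|f_a-f_{a'}\|^2\big)
\]
yields
\begin{equation}\label{loss}
\|M_if\|^2\le\|f\|^2-\eta^2\|f-U_hf\|^2 .
\end{equation}

Let $\Delta:=[-1,1]$ and $m:=\lfloor2/|h|\rfloor+1\le3k^{1/4}$. The intervals $\Delta+jmh$, $j=0,1,2$, are disjoint. So one of them carries at most a third of the squared norm of any given $g$. Translating $\Delta$ onto that interval gives
\[
\|g|_\Delta\|\le\|g\|/\sqrt3+2m\|g-U_hg\| .
\]
Since $1/\sqrt2-1/\sqrt3>1/8$, we obtain
\begin{equation}\label{move}
\|g|_\Delta\|^2\ge\tfrac12\|g\|^2\ \Longrightarrow\ \|g-U_hg\|\ge\frac{\|g\|}{16m}.
\end{equation}

Let $i$ and $i+1$ be nonexceptional, $g:=M_if$, and $\gamma:=(\eta/(16m))^2$. The map $s\mapsto-1/s$ sends the complement of $\Delta$ into $\Delta$. Hence \eqref{move} applies to $Jg$ or to $g$. In the first case, \eqref{loss} gives $\|M_{i+1}Jg\|^2\le(1-\gamma)\|g\|^2$. In the second, we combine \eqref{loss} with $\|g-U_hg\|\le\|f-U_hf\|$ to get $(1+\gamma)\|g\|^2\le\|f\|^2$. In both cases,
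\[
\|M_{i+1}JM_if\|^2\le\|f\|^2/(1+\gamma).
\]
There are at least $\lfloor k/2\rfloor-2$ disjoint such pairs of indices, and $\gamma\ge c/\sqrt k$. The bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:random}]
Each pendant copy of a root with two leaves gives an eigenvector for the eigenvalue $-\sigma$, supported on those leaves. By \eqref{fringe}, there are $(e^{-3}/2+o(1))n$ such copies. Since $e^{-3}/2>1/41$, part 1) follows. By Corollary \ref{co:anchor}, it remains to find an anchor. We do so in four steps.

\emph{Step 1: a favorable starting pattern.} Let $F_1$ be a single node, and $F_2$ a root with one leaf. The corresponding functions $a_i$ have no pole and the single pole $-\sigma$, respectively. Their values differ by
\[
h(\lambda)=\begin{cases}1/\lambda&\text{if }\sigma=0,\\ \lambda/(\lambda+1)&\text{if }\sigma=1.\end{cases}
\]
Take $H_1,H_2,\dots$ to be independent copies of $H$. Fix $N$, and let $\mathcal C_N$ be the event that $H_1$ has shape $F_2$ and that each of $H_2,\dots,H_N$ has shape $F_1$ or $F_2$. Put $p_N:=\Pr(\mathcal C_N)>0$.

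For $k\ge N$, let $\mathcal E_k$ be the event that $s_k(\lambda)\in\{0,1\}$ for some eigenvalue $\lambda$ of some $X_i$ with $N<i\le k+1$. Suppose that $n>2N$, that $\Omega_n$ and $\mathcal C_N$ occur, and that $v_1$ is not an anchor. Then $\ell>N$. The number $\lambda$ of Proposition \ref{pr:resonance} differs from $-\sigma$, so it is not an eigenvalue of $X_1,\dots,X_N$. Hence $\mathcal E_k$ occurs for some $k\ge N$.

\emph{Step 2: independent trees.} We claim that
\begin{equation}\label{Ek}
\Pr(\mathcal E_k\mid\mathcal C_N)\le Ck^{-4}.
\end{equation}
Fix $i$ with $N<i\le k+1$. The probability that $H_i$ has more than $k^{10}$ nodes, or a node of degree above $k^{1/4}$, is at most
\[
Ck^{-5}+k^{10}\Pr\big(\mathrm{Poisson}(1)>k^{1/4}-1\big)\le Ck^{-5}.
\]
Condition on any other value of $H_i$, and let $\lambda$ be an eigenvalue of $X_i$. We may assume $\lambda\ne-\sigma$, since otherwise $s_k(\lambda)$ is undefined.

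If $\sigma=0$, then $|\lambda|\le k^{1/4}$, and so $|h(\lambda)|\ge k^{-1/4}$. If $\sigma=1$, then $X_i$ is a negative definite integer matrix. The algebraic conjugates of $\lambda$ are thus negative, and their product is a nonzero integer. As $\lambda\neq-1$, one of them is smaller than $-1$. The functions $a_j$ have rational coefficients, so replacing $\lambda$ by this conjugate does not change the event $s_k(\lambda)\in\{0,1\}$. After the replacement, $|h(\lambda)|>1$.

Given $\mathcal C_N$ and $H_i$, the other trees are independent. Each $H_j$ with $j\notin\{1,i\}$ has each of the shapes $F_1,F_2$ with probability at least $e^{-2}$. Proposition \ref{pr:anti} and a union bound over $i$ and $\lambda$ give
\[
\Pr(\mathcal E_k\mid\mathcal C_N)\le(k+1)\big(Ck^{-5}+Ck^{10}e^{-c\sqrt k}\big),
\]
which proves \eqref{Ek}.

\emph{Step 3: conditioning on the size.} Let $\kappa:=\lfloor n^{1/4}\rfloor$ and $\Sigma:=|H_1|+\dots+|H_\kappa|$. Then $\Pr(\Sigma>n/2)\le C\kappa(\kappa/n)^{1/2}\to0$. On the event $\Sigma\le n/2$, conditioning on $\Omega_n$ multiplies the law of $(H_1,\dots,H_\kappa)$ by $u_{n-\Sigma}/u_n$. For large $n$ this factor lies in $[1,2]$. Its lower bound shows that $\Pr(\Sigma>n/2\mid\Omega_n)\to0$. We use its upper bound for the events $\mathcal E_k$ with $k<\kappa$. For $k\ge\kappa$ we use $\Pr(\,\cdot\mid\Omega_n)\le\Pr(\cdot)/u_n$. By Step 1 and \eqref{Ek},
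\begin{align}
&\Pr(\mathcal C_N,\ v_1\text{ is not an anchor}\mid\Omega_n)\notag\\
&\qquad\le o(1)+Cp_NN^{-3}+C\sqrt n\,\kappa^{-3}\notag\\
&\qquad=Cp_NN^{-3}+o(1).\label{upper}
\end{align}

\emph{Step 4: averaging over the path.} Let $Y_n$ be the conditional probability, given $G_n$, that the two random nodes produce the event $\mathcal C_N$. There are finitely many allowed sequences of shapes for $H_1,\dots,H_N$. Each of them, joined along the path and rooted at $v_N$, forms a fixed tree $F$. The sequence occurs exactly when $v_1$ occupies one of a fixed set of positions in a pendant copy of $F$ and $v_\ell$ lies outside that copy. By \eqref{fringe}, $Y_n$ therefore converges in probability to a constant. This constant is $\lim_n\Pr(\mathcal C_N\mid\Omega_n)=p_N$, because $u_{n-j}/u_n\to1$ for fixed $j$.

Let $\mathcal N$ be the event that $X$ has no anchor. The left side of \eqref{upper} is at least
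\[
\mathbb E\,[Y_n1_{\mathcal N}]=p_N\Pr(\mathcal N)+o(1).
\]
Hence $\limsup_n\Pr(\mathcal N)\le CN^{-3}$. Letting $N\to\infty$ completes the proof.
\end{IEEEproof}

\section{Illustrative example}\label{s:example}

Theorems \ref{th:all} and \ref{th:random} might suggest that every weighted tree can be reconstructed from almost every initial state. This is false, even if the competitors are restricted to consensus networks.

\begin{theorem}\label{th:bad}
For every sufficiently large $n$, there are a tree $G$ on $n$ nodes, a Laplacian $L\in\mathcal L(G)$ and a nonempty open set $U\subseteq\R^n$ such that the problem is not solvable for $(x_0,-L,-\mathcal L)$ for any $x_0\in U$. In fact, for each $x_0\in U$, a consensus network on a different graph has the same trajectory.
\end{theorem}

\begin{IEEEproof}
\emph{The tree.} Let $\theta$ be a large parameter, and let $m_1:=2$ and $m_2:=3$. Let $d_i$ be the larger root of $(m_i+1)d^2-(\theta+1)d+\theta=0$, and put $w_i:=\theta/d_i$. Thus
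\begin{equation}\label{iso}
w_id_i=\theta,\qquad w_i+(m_i+1)d_i=\theta+1 .
\end{equation}
As $\theta\to\infty$, we have $d_i/\theta\to1/(m_i+1)$ and $w_i\to m_i+1$. Once $w_i>1$, \eqref{iso} gives $w_i>m_i+1$. So $W:=w_1+2w_2$ exceeds $11$ and tends to $11$.

The tree has a center $c$, to which we attach:
\begin{itemize}
\item $k$ leaves, two of which we call $b,b'$, by edges of weight 1;
\item a node $u$, by an edge of weight $w_1$, which carries two leaves $a,a'$ on edges of weight $d_1$;
\item two nodes $v,v'$, by edges of weight $w_2$, each of which carries three leaves on edges of weight $d_2$.
\end{itemize}
Hence $n=k+12$. We choose $\theta$ such that
\begin{equation}\label{tune}
k=d_1-1-\frac{11\theta-Wd_1}{\theta-d_1}.
\end{equation}
The right side is continuous in $\theta$ and equals $d_1-12+o(1)$. So such a choice exists for all large $k$, and $\theta\to\infty$ with $k$. All limits below refer to $k\to\infty$.

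\emph{The spectrum.} Consider the branch formed by $u$, $v$ or $v'$ and its leaves, with parameters $w,d,m$. On vectors that are constant on the leaves, the corresponding principal submatrix of $L$ acts as
\[
\begin{pmatrix}w+md&-md\\-d&d\end{pmatrix}.
\]
By \eqref{iso}, its characteristic polynomial is $\chi(\mu):=(\mu-1)(\mu-\theta)$. Its eigenvectors are nonzero at the neighbor of $c$. We can combine such eigenvectors from different branches, including the $k$ leaves, subject to one equation at $c$. This gives $k+2$ independent eigenvectors of $L$ for the eigenvalue $1$, and two for $\theta$. Differences of leaves of $v$, and of leaves of $v'$, give four for $d_2$. The vector $e_a-e_{a'}$ is an eigenvector for $d_1$, and $\one$ is one for $0$.

For $\mu\notin\{0,1,\theta\}$, define $y^\mu$ as follows. It equals $1$ at $c$ and $1/(1-\mu)$ at the leaves of $c$. On each of the other three branches it equals $w(d-\mu)/\chi(\mu)$ at the neighbor of $c$ and $\theta/\chi(\mu)$ at the leaves. Then $(L-\mu I)y^\mu$ vanishes outside $c$. Since $\one^\top L=0$, the vector $y^\mu$ is an eigenvector exactly when $\one^\top y^\mu=0$. We compute
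\[
\chi(\mu)\,\one^\top y^\mu=(\mu-\theta)(\mu-1-k)+11\theta-W\mu .
\]
By \eqref{tune}, one root is $d_1$. The other is
\[
\Theta=\theta+\frac{(W-11)\theta}{\theta-d_1},
\]
so $\Theta>\theta$ and $\Theta-\theta\to0$. We have now found $k+12$ independent eigenvectors. Hence the distinct eigenvalues of $L$ are $0<1<d_2<d_1<\theta<\Theta$, and the eigenspace of $d_2$ is supported on the leaves of $v$ and $v'$.

The eigenvector $z:=\chi(\Theta)y^\Theta/\theta$ satisfies
\begin{equation}\label{zlim}
(z_c,z_u,z_a,z_v,z_b)\to(0,-2,1,-3,0).
\end{equation}

\emph{The stress.} Let $S:=\{c,u,a,a',v,v',b,b'\}$. Let $\psi$ be the eigenvector for $\theta$ that is supported on the branches of $v$ and $v'$ and restricts to $e_v-e_{v'}$ on $S$. Put
\[
x^*:=\one+z+(e_a-e_{a'})+\psi+(e_b-e_{b'}).
\]
The five summands are eigenvectors for distinct eigenvalues. So they span $\cR(x^*)$, and their restrictions to $S$ are independent.

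Number the pairs $(a,a')$, $(v,v')$, $(b,b')$ by $i=1,2,3$. For the $i$-th pair $(s,s')$, define
\begin{align*}
\beta_i&:=(z_s-z_c)/(z_u-z_c),\\
g_i&:=\tfrac12(e_s+e_{s'})-\beta_ie_u-(1-\beta_i)e_c .
\end{align*}
Each $g_i$ is orthogonal to $\cR(x^*)$. By \eqref{zlim}, $(\beta_1,\beta_2,\beta_3)\to(-\frac12,\frac32,0)$. Set
\[
D:=\sum_{i,j=1}^3\Gamma_{ij}\,g_ig_j^\top,\qquad
\Gamma:=\begin{pmatrix}1&12&4\\12&1&1\\4&1&1\end{pmatrix}.
\]
The entries of $D$ among the six paired nodes are of the form $\Gamma_{ij}/4>0$. Up to exchanging primed and unprimed nodes, the other nonadjacent pairs in $S$ have entries
\begin{align*}
D_{ca}&=-\tfrac12\textstyle\sum_j\Gamma_{1j}(1-\beta_j)\to\tfrac14,\\
D_{uv}&=-\tfrac12\textstyle\sum_j\Gamma_{2j}\beta_j\to\tfrac94,\\
D_{ub}&=-\tfrac12\textstyle\sum_j\Gamma_{3j}\beta_j\to\tfrac14 .
\end{align*}
For large $k$, the matrix $D$ is therefore a stress of $\cR(x^*)$ that is supported on $S$ and strictly positive on all nonadjacent pairs in $S$.

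\emph{Openness.} Fix such a $k$. The eigenspace of $d_2$ vanishes on $S$. So for every $x_0$, the subspace $\cR(x_0)|_S$ is spanned by five vectors that depend linearly on $x_0$. They are independent at $x^*$. Hence the orthogonal projector $\Pi(x_0)$ of $\R^S$ onto their orthogonal complement is continuous at $x^*$. For $x_0$ near $x^*$, the matrix $\Pi(x_0)D[S]\Pi(x_0)$, extended by zero, is a stress of $\cR(x_0)$ that is still positive on the nonadjacent pairs in $S$. Moreover, $\one\in\cR(x_0)$. As in Proposition \ref{pr:stress}, adding a small positive multiple of this stress to $-L$ gives a consensus network with the same trajectory and with additional edges.
\end{IEEEproof}

Theorem \ref{th:all} applies to the same network. Thus, from a standard Gaussian initial state, its reconstruction succeeds with positive probability and also fails with positive probability.

\section{Conclusions}\label{s:concl}

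We have shown that the unobservable star of \cite{WTC} is typical of trees. Among networks with nonnegative weights, every positively weighted tree is determined by one trajectory from an open set of initial states. Almost every labelled unit-weight tree, with consensus or adjacency dynamics, is determined from almost every initial state, although its Gramian always has a kernel of dimension proportional to $n$. For some weighted consensus trees, an open set of initial states fails.

These results concern exact data, and we have not estimated the sensitivity to noise. The example of Section \ref{s:example} uses tuned weights and consensus dynamics. We do not know whether an open set of failing states can occur for a tree with unit weights, or within the class of adjacency networks.

\end{document}
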